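# Incremental Learning Outperforms Convex Regularization in Diagonal Linear Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A diagonal linear network (DLN) trained from a small initialization activates its coordinates incrementally, and the resulting implicit regularization is usually likened to the Lasso. We show that it is statistically better. We consider sparse regression with a Gaussian design, where the sample size and the sparsity are proportional to the dimension, and we first compute the limit of the training trajectory. We then prove that, as the noise vanishes, the early-stopped network matches the least-squares estimator that knows the true support. Its fraction of false discoveries tends to zero and its error is Bayes optimal, including the constant. This holds down to the Donoho–Tanner sampling threshold and fails below it. No convex penalty reaches this error, however it is designed and tuned. We assume that the signal has some arbitrarily weak non-zero coefficients.

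## 1. Introduction

Gradient descent on a neural network often fits simple functions first and complex ones later, so that the training time acts as a regularization parameter. A central question is whether this implicit regularization only imitates an explicit penalty, or whether it has statistical benefits of its own.

Diagonal linear networks (DLNs) are the model in which this *incremental learning* is best understood. Berthier (2023) showed that their trajectory from a vanishing initialization jumps between sparse least-squares fits. He assumed anti-correlated features and left open the statistical benefits of the phenomenon. Pesme and Flammarion (2023) removed the assumption. The picture that has emerged is close to $\ell^1$ regularization: the endpoint is the interpolator of minimal $\ell^1$ norm (Woodworth et al., 2020), and the time average follows the Lasso path under a monotonicity condition (Berthier, 2025).

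We study the regime where the number $n$ of samples, the dimension $d$ and the sparsity are proportional. There the Lasso already has the optimal rate, so methods differ through their constants. The Lasso also has two known defects in this regime. It cannot select the true variables without selecting a positive fraction of the others (Su et al., 2017). Moreover, its sensitivity to noise diverges as $n/d$ decreases to the Donoho–Tanner threshold (Donoho et al., 2011).

We prove that the DLN has neither defect when the noise is small.

- Theorem 1 gives the limit of the trajectory, for every sampling ratio and noise level. The initialization may vanish at any rate as $d\to\infty$.
- Theorem 2, the main result, shows that over a wide window of stopping times the network selects the true support, up to a vanishing fraction of errors, and matches the oracle least-squares estimator. The sampling threshold is sharp.
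- Theorem 3 shows that no estimator has a smaller error at leading order, and that every convex penalty has a strictly larger one.

The network does activate spurious coordinates early in training. What distinguishes it from the Lasso is that it later unlearns almost all of them and drives them back to a size polynomial in the initialization. The noise then needs a long time to bring them back.

Section 2 states the results and Section 3 discusses earlier work. Sections 4–6 contain the proofs.

*Notations.* On both $\mathbb R^d$ and $\mathbb R^n$ we use the normalized product $\langle a,b\rangle=\frac1d\sum_i a_ib_i$ and its norm $\|\cdot\|$. We also set $\|a\|_1=\frac1d\sum_i|a_i|$. For random variables, $\langle a,b\rangle=\mathbb E[ab]$ and $\|a\|_1=\mathbb E|a|$. The relation $p\in\partial|\theta|$ means that $|p|\le1$ and $p\theta=|\theta|$, coordinatewise or almost surely. The letter $Z$ denotes a standard Gaussian variable. "With high probability" (w.h.p.) refers to $d\to\infty$, and $\operatorname{plimsup}a_d=\inf\{c: a_d\le c\text{ w.h.p.}\}$.

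## 2. Main Results

### 2.1 Setting

We observe
$$y=X\theta^*+\sigma\xi .$$
The matrix $X\in\mathbb R^{n\times d}$ has i.i.d. $\mathcal N(0,1/n)$ entries, and $\xi\sim\mathcal N(0,I_n)$. The coordinates of $\theta^*$ are i.i.d. copies of
$$\Theta^*\sim(1-\rho)\delta_0+\rho\,\nu ,$$
where $0<\rho<1$, and $\nu$ has a finite second moment and no atom at $0$. The objects $X,\xi,\theta^*$ are independent, and $n/d\to\alpha\in(0,\infty)$.

Let $S$ be the support of $\theta^*$. The *oracle* $\theta^{\rm or}$ is the least-squares estimator restricted to $S$. We measure the quality of an estimator by
$$\operatorname{Err}(\hat\theta)=\operatorname{plimsup}\|\hat\theta-\theta^*\|^2 .$$
Given $S$, the squared error of the oracle is distributed as $\sigma^2\frac nd\,\chi^2_{|S|}/\chi^2_{n-|S|+1}$. Thus, if $\alpha>\rho$, it converges in probability to $\sigma^2\mathcal E$, where
$$\mathcal E=\frac{\alpha\rho}{\alpha-\rho}.$$

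The DLN sets $\theta_i=(u_i^2-v_i^2)/4$ and runs the gradient flow of $\frac12\sum_k(y-X\theta)_k^2$ in $(u,v)$, starting from $u_i=v_i=2\sqrt\varepsilon$. Throughout, $\varepsilon=\varepsilon_d$ is an arbitrary sequence tending to $0$.

Put $L=\log(1/\varepsilon)$ and write $\theta(s)$ for the iterate at time $t=sL$. Integrating the equations for $\log u_i$ and $\log v_i$ gives
$$\dot q=y-X\theta,\qquad q(0)=0,\qquad p=X^\top q,\qquad \theta=2\varepsilon\sinh(Lp),\tag{1}$$
where the dot denotes the derivative in $s$. The variable $p$ records the size of the coordinates on a logarithmic scale. In particular,
$$|\theta_i|\le\varepsilon^{1-|p_i|}.\tag{2}$$
We call $I(s)=\{i:|\theta_i(s)|>1/L\}$ the set of *active* coordinates.

### 2.2 Assumptions

The Donoho–Tanner threshold for noiseless recovery by $\ell^1$ minimization (Donoho and Tanner, 2009) can be written as
$$\alpha_*=\inf_{\lambda>0}M(\lambda),\qquad M(\lambda)=\rho(1+\lambda^2)+(1-\rho)\,\mathbb E(|Z|-\lambda)_+^2 .$$
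Note that $\alpha_*\ge\rho$. The main result uses two assumptions.

**(A1)** $\alpha>\alpha_*$.

Theorem 2 shows that this threshold cannot be lowered.

**(A2)** There are $C>0$ and $\beta\in(0,1]$ such that $0<\nu([-x,x])\le Cx^\beta$ for all $x>0$.

This holds whenever $\nu$ has a bounded density that is positive near $0$, for instance for Gaussian or Laplace coefficients. The upper bound only serves to make the window of stopping times explicit. The lower bound excludes signals whose non-zero coefficients are bounded away from $0$. It is used only in Lemma 6.

### 2.3 Statement of the Results

In the limit, vectors of $\mathbb R^d$ become random variables. Consider a probability space generated by $\Theta^*$ and an independent sequence $Z_1,Z_2,\dots$ of i.i.d. standard Gaussians. Let $\mathcal H$ be its $L^2$ space. Let $\mathcal G=\mathcal H\oplus\mathbb R\,\Xi$ be an orthogonal sum with $\|\Xi\|^2=\alpha$, and let $J:\mathcal H\to\mathcal G$ be the inclusion.

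Let $W:\mathcal G\to\mathcal H$ be the linear isometry that sends an orthonormal basis of $\mathcal G$ to $Z_1,Z_2,\dots$. The variables $Wg$ are centered, jointly Gaussian and independent of $\Theta^*$. Define
$$\mathsf X=J+\alpha^{-1/2}W^*,\qquad \mathsf X^*=J^*+\alpha^{-1/2}W,\qquad \mathsf y=\mathsf X\Theta^*+\sigma\,\Xi .$$
We call this the *limit model*.

**Theorem 1 (limit of the trajectory).** *Let $\alpha>0$ and $\sigma\ge0$. There exist a locally Lipschitz $\mathsf q:\mathbb R_{\ge0}\to\mathcal G$ with $\mathsf q(0)=0$ and a locally bounded $\Theta:\mathbb R_{\ge0}\to\mathcal H$ such that, for almost every $s$,*
$$\dot{\mathsf q}=\mathsf y-\mathsf X\Theta,\qquad P:=\mathsf X^*\mathsf q\in\partial|\Theta| .\tag{3}$$
*The function $\mathsf q$ is unique, and $\phi(s)=\langle\mathsf y,\mathsf q(s)\rangle$ is concave. For every $s>0$, the following hold in probability.*

1. *The empirical law of $(\theta_i^*,p_i(s))_{i\le d}$ converges to the law of $(\Theta^*,P(s))$ in the Wasserstein distance $\mathcal W_2$.*
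2. *We have $\phi'(s+)-o(1)\le\|y-X\theta(s)\|^2\le\phi'(s-)+o(1)$.*
3. *If $\phi$ is differentiable at $s$ and $\mathbb P(|P(s)|=1)<\alpha$, then the empirical law of $(\theta_i^*,\theta_i(s))_{i\le d}$ converges in $\mathcal W_2$ to the law of $(\Theta^*,\Theta(s))$, for a suitable version of $\Theta$.*

The probability condition in point 3 is automatic when $\alpha>1$. It also holds for small $\sigma$ in the regime of the next theorem.

**Theorem 2 (the DLN matches the oracle).** *Assume (A1)–(A2). Let the stopping time $s=s(\sigma)$ satisfy*
$$\sigma^{-1+\beta/8}\ll s\ll\sigma^{-1}\qquad\text{as }\sigma\to0 .$$
*Then, as $\sigma\to0$:*

1. *We have $\operatorname{plimsup}\|\theta(s)-\theta^{\rm or}\|=o(\sigma)$. Consequently,*
$$\operatorname{Err}(\theta(s))=(1+o(1))\,\sigma^2\,\frac{\alpha\rho}{\alpha-\rho}.$$
2. *We have $\operatorname{plimsup}\frac1d|I(s)\,\triangle\,S|\to0$.*

*Conversely, if $\alpha<\alpha_*$, there is $c>0$ such that $\operatorname{Err}(\theta(s))\ge c$ for all $s>0$ and all $\sigma\ge0$.*

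The choice $s=1/(\sigma\log(1/\sigma))$ is always admissible. It uses neither $\rho$ nor $\nu$.

For comparison, the low-noise constant of the optimally tuned Lasso is $\alpha\alpha_*/(\alpha-\alpha_*)$ (Donoho et al., 2011; Wu and Verdú, 2012). It diverges as $\alpha\downarrow\alpha_*$, whereas $\mathcal E$ stays bounded. For $\rho=0.1$ we have $\alpha_*\approx0.329$. At $\alpha=0.4$, the constant is about $1.85$ for the Lasso and $0.133$ for the DLN.

This gap is not specific to the Lasso. Call an estimator *convex* if
$$\hat\theta\in\operatorname*{argmin}_{\theta\in\mathbb R^d}\Big\{\tfrac12\|y-X\theta\|^2+\lambda\,\mathcal R(\theta)\Big\}$$
for a proper convex function $\mathcal R$ and a weight $\lambda>0$. The function $\mathcal R$ may depend on $X,\sigma,\rho,\nu$, and it need not be separable or symmetric. The weight may also depend on $y$.

**Theorem 3 (lower bounds).** *Assume that $\alpha>\rho$ and that $\nu$ has an absolutely continuous density with finite Fisher information. There are $c,C>0$, depending only on $\alpha,\rho,\nu$, such that for all small $\sigma>0$:*

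1. *Every estimator $\hat\theta=\hat\theta(X,y)$ satisfies $\operatorname{Err}(\hat\theta)\ge\sigma^2\mathcal E-C\sigma^3$.*
2. *Every convex estimator satisfies $\operatorname{Err}(\hat\theta)\ge\sigma^2(\mathcal E+c)$.*

For Gaussian coefficients, for example, the early-stopped DLN is therefore Bayes optimal at low noise for every $\alpha>\alpha_*$, and no convex estimator is.

**Remark.** The key step is Proposition 2. It states that without noise, the final value of $P$ satisfies $|P|<1$ almost surely outside the support. The intuition is as follows. Each true coordinate that is learned moves the residual in a new direction, which gives a random kick to the spurious active coordinates. The kicks become weaker with time, so one of them eventually deactivates a given spurious coordinate for good.

## 3. Related Work

*Incremental learning in DLNs.* In fixed dimension, the limit $\varepsilon\to0$ is described by Berthier (2023), by Pesme and Flammarion (2023) and, for general mirror flows, by Berthier and Pillaud-Vivien (2026). It is the inverse scale space flow of Burger et al. (2006). We borrow from these works the logarithmic variable and the formulation (3). The energy estimates that we use are classical for subgradient flows (Brezis, 1973).

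*Statistical guarantees for early stopping.* The closest result is that of Osher et al. (2016). They prove that the inverse scale space flow passes through the oracle estimator, assuming strong signals and the irrepresentable condition. That condition prevents spurious activations. For Gaussian designs it requires $n$ of order $|S|\log(d-|S|)$ (Wainwright, 2009), so it fails in our regime. Vaškevičius et al. (2019) and Zhao et al. (2022) obtain the oracle rate for DLNs, up to constants, under strong restricted isometry conditions. Declèves et al. (2026) study support recovery along the saddle-to-saddle path from a pretrained initialization. To our knowledge, no earlier result gives the oracle constant or support recovery for these dynamics with proportional sparsity, where spurious activations do occur.

*High-dimensional limits.* Bayati and Montanari (2012) computed the limit of the Lasso. Dynamical mean-field theory gives the limit of smooth flows over bounded times (Celentano et al., 2021), and Nishiyama and Imaizumi (2025) applied it to DLNs. Theorem 1 covers times of order $\log(1/\varepsilon)$, which diverge with $d$, and its limit is non-smooth. Its proof uses the conditioning technique of Bolthausen (2014) and Bayati and Montanari (2011). Representing a Gaussian matrix by an operator on random variables is in the spirit of Yang and Littwin (2023).

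*Limits of convex regularization.* Wu and Verdú (2012) identified the optimal noise sensitivity. Theorem 3.1 is a version of their bound in probability. Celentano and Montanari (2022) established a gap between convex penalties and Bayes-optimal message passing. Theorem 3.2 is a low-noise bound of the same kind, with a different proof that allows the penalty to depend on the design. Explicit non-convex or two-stage procedures, such as thresholding the Lasso, are known to improve on it (Wang et al., 2020). What is new here is that plain gradient flow reaches the oracle by itself.

## 4. Proof of Theorem 1

We compare the flow (1) with an iteration that has finitely many steps, using estimates that do not depend on the dimension. We start with two standard facts, proved in the appendices. Recall that $\|X\|_{\rm op}\to1+\alpha^{-1/2}$ in probability.

**Lemma 1.** *For every $\pi<\alpha$ there is $c>0$ such that, w.h.p., $\|Xh\|\ge c\|h\|$ for all $h$ with at most $\pi d$ non-zero coordinates.*

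A *program* is a finite list of vectors that starts with $\theta^*$ and $\xi$. Each new vector is obtained in one of three ways:

- by applying a Lipschitz function coordinatewise to earlier vectors of $\mathbb R^d$;
- as a linear combination of earlier vectors of $\mathbb R^n$;
- by multiplying an earlier vector by $X$ or $X^\top$.

The same program can be run in the limit model, with $\Theta^*,\Xi,\mathsf X,\mathsf X^*$.

**Lemma 2.** *For any program, the joint empirical law of the vectors of $\mathbb R^d$ converges in $\mathcal W_2$, in probability, to the joint law of their counterparts in $\mathcal H$. The Gram matrix of the vectors of $\mathbb R^n$ converges to that of their counterparts in $\mathcal G$. Moreover, each counterpart in $\mathcal G$ lies in $JU\oplus\mathbb R\Xi$, where $U$ is the span of the elements to which $\mathsf X$ has been applied so far.*

For a unit vector $g$, the variable $Wg$ is a standard Gaussian. Splitting it into its truncation at $\pm\lambda$ and a remainder gives
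$$\|W^*h\|\le\lambda\|h\|_1+\|(|Z|-\lambda)_+\|\,\|h\|\qquad\text{for all }\lambda\ge0 .\tag{4}$$

We claim that there is a constant $A$ such that
$$\|X\|_{\rm op}\le A,\qquad\|y\|\le A,\qquad\|h\|\le A(\|h\|_1+\|Xh\|)\ \text{ for all }h,\tag{5}$$
both in the limit model and, w.h.p., in finite dimension. Only the last inequality needs a proof. In the limit model, it follows from $\|h\|\le\|\mathsf Xh\|+\alpha^{-1/2}\|W^*h\|$ and (4) with $\lambda$ large. In finite dimension, fix $\pi<\min(\alpha,1)$ and apply Lemma 1 to the $\lfloor\pi d\rfloor$ largest coordinates of $h$. The other coordinates are at most $\|h\|_1/\pi$ in absolute value.

The next two lemmas use only (5), so they hold in both settings. Fix a horizon $T$. The constants $C$ depend only on $A$ and $T$.

Consider a pair $(q,\theta)$ on $[0,T]$ with $q(0)=0$ and $\dot q=r:=y-X\theta$, and put $p=X^\top q$. For $\eta\le1$, we call it an *$\eta$-solution* if:

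- (i) $\|r\|$ is nonincreasing and $\|\theta\|\le C$;
- (ii) at each time there are $\tilde p,\tilde\theta$ with $\tilde p\in\partial|\tilde\theta|$ and $\|p-\tilde p\|+\|\theta-\tilde\theta\|\le\eta$;
- (iii) $\int_a^b\langle\theta,\dot p\rangle\ge-\eta$ for all $a<b$.

Our comparison object is the linearized Bregman iteration (Yin et al., 2008) with step $\tau$:
$$q_{k+1}=q_k+\tau\sigma\xi+\tau X(\theta^*-\theta_k),\qquad\theta_k=b_\tau(X^\top q_k),\qquad b_\tau(x)=\frac{\operatorname{sgn}(x)(|x|-1)_+}{\sqrt\tau}.\tag{6}$$
It starts from $q_0=0$. We interpolate $q$ linearly and keep $\theta$ constant on $[k\tau,(k+1)\tau)$.

**Lemma 3.** *For $L$ large, the flow (1) is a $CL^{-1/2}$-solution. For $\tau$ small, the iteration (6) is a $C\sqrt\tau$-solution.*

*Proof.* In both cases $\theta=b(p)$ for an odd nondecreasing function $b$. For (6), this holds at grid times.

(i) For the flow, $\dot r=-Xb'(p)X^\top r$. For the iteration, $r_{k+1}=(1-\tau XD_kX^\top)r_k$, where $D_k$ is a multiplication operator with $0\le D_k\le\tau^{-1/2}$. So $\|r\|$ is nonincreasing, and $\|r\|\le A$. Hence $\langle\theta,p\rangle=\langle X\theta,q\rangle\le C$. Since $|b|\le1$ on $[-\frac12,\frac12]$, we have $|\theta|\le1+2p\theta$. Thus $\|\theta\|_1\le C$, and (5) gives $\|\theta\|\le C$.

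(ii) For the flow, take $(\tilde p,\tilde\theta)=(p,0)$ where $|p|\le1-L^{-1/2}$, and $(\operatorname{sgn}p,\theta)$ elsewhere. In the first case $|\theta|\le e^{-\sqrt L}$ by (2). In the second case $|p-\tilde p|\le L^{-1/2}+|\theta|/L$, because $|\theta|\ge e^{L(|p|-1)}-1\ge L(|p|-1)$. For the iteration, take $\tilde\theta=\theta_k$ and $\tilde p=X^\top q_k-\sqrt\tau\,\theta_k$.

(iii) Let $B(x)=\int_0^xb$. The integral of $\langle b(p),\dot p\rangle$ is the increment of $\|B(p)\|_1$. For the flow, $0\le B\le|b|/L$. For the iteration, $B=\sqrt\tau\,b^2/2$, and $\|\theta-b(p)\|\le C\sqrt\tau$ at all times. ∎

**Lemma 4.** *Any two $\eta$-solutions satisfy $\|q-q'\|^2\le C\eta$ on $[0,T]$. Moreover, let $v_\pm=\pm(q(s\pm h)-q(s))/h$, where $h>0$ and $s\pm h\in[0,T]$. Then*
$$\langle y,v_+\rangle-C\eta/h\le\|r(s)\|^2\le\langle y,v_-\rangle+\eta/h,\tag{7}$$
$$\|r(s)-v_+\|^2\le2\langle y,v_--v_+\rangle+C\eta/h .\tag{8}$$

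*Proof.* By (ii) and the monotonicity of $\partial|\cdot|$,
$$\tfrac12\tfrac{d}{ds}\|q-q'\|^2=-\langle\theta-\theta',p-p'\rangle\le C\eta .$$

Next, $\|r\|^2=\langle y,\dot q\rangle-\langle\theta,\dot p\rangle$. Integrating over $[s-h,s]$ and using (i) and (iii) gives the upper bound in (7).

By (ii), $\langle y-r(s),v_+\rangle=\langle\theta(s),p(s+h)-p(s)\rangle/h\le C\eta/h$. By (i), $\|v_+\|\le\|r(s)\|$. These two facts give the lower bound in (7). They also give
$$\|r(s)-v_+\|^2\le2\|r(s)\|^2-2\langle r(s),v_+\rangle\le2\|r(s)\|^2-2\langle y,v_+\rangle+C\eta/h ,$$
and (8) follows. ∎

*Proof of Theorem 1.* **The limit flow.** Run (6) in the limit model, and denote the result by $(\mathsf q^\tau,\Theta^\tau,P^\tau)$. By Lemma 4, $\mathsf q^\tau$ converges locally uniformly to some $\mathsf q$ as $\tau\to0$. Let $\Theta$ be a weak limit point of $\Theta^\tau$ in $L^2_{\rm loc}(\mathbb R_{\ge0};\mathcal H)$. Then $\dot{\mathsf q}=\mathsf y-\mathsf X\Theta$. Property (ii) gives $|P|\le1$ and
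$$\int_0^T\big(\|\Theta\|_1-\langle P,\Theta\rangle\big)\le\liminf\int_0^T\big(\|\Theta^\tau\|_1-\langle P^\tau,\Theta^\tau\rangle\big)=0 .$$
This proves (3).

By monotonicity, solutions of (3) with responses $\mathsf y,\mathsf y'$ satisfy $\frac12\frac d{ds}\|\mathsf q-\mathsf q'\|^2\le\langle\mathsf y-\mathsf y',\mathsf q-\mathsf q'\rangle$. Hence
$$\|\mathsf q(s)-\mathsf q'(s)\|\le s\,\|\mathsf y-\mathsf y'\| .\tag{9}$$
In particular, $\mathsf q$ is unique. Letting $\tau\to0$ in (7) shows that $\phi$ is midpoint concave, hence concave.

For later use, note that for almost every $s$ the function $s'\mapsto\langle\Theta(s),P(s')\rangle$ is differentiable and maximal at $s'=s$. So $\langle\mathsf y-\dot{\mathsf q},\dot{\mathsf q}\rangle=\langle\Theta,\dot P\rangle=0$, that is,
$$\phi'=\|\dot{\mathsf q}\|^2\quad\text{almost everywhere.}\tag{10}$$

**Points 1 and 2.** For fixed $\tau$, the iteration (6) is a program, so Lemma 2 applies to it. By Lemmas 3 and 4, its variable $q$ is w.h.p. within $C\tau^{1/4}$ of that of the flow. Letting $\tau\to0$ gives point 1, and also $\langle y,q(s)\rangle\to\phi(s)$ for every $s$. Point 2 follows from (7) by letting $d\to\infty$ and then $h\to0$.

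**Point 3.** Denote the iteration in finite dimension by primes, and put $\eta=C\sqrt\tau$. By (8) and the first claim of Lemma 4,
$$\operatorname{plimsup}\|r(s)-r'(s)\|^2\le C\,\frac{2\phi(s)-\phi(s-h)-\phi(s+h)}h+\frac{C\sqrt\eta}{h^2}.$$
The right side vanishes as $\tau\to0$ and then $h\to0$.

The vectors $\tilde\theta,\tilde\theta'$ of (ii) are supported where $|\tilde p|=1$ or $|\tilde p'|=1$. Both $\tilde p$ and $\tilde p'$ are within $C\sqrt\eta$ of $p(s)$. By Markov's inequality, these supports lie in $\{i:|p_i(s)|\ge1-\eta^{1/4}\}$, up to a fraction $C\sqrt\eta$ of the coordinates. By point 1, their union has at most $\pi d$ elements w.h.p., for some fixed $\pi<\alpha$ and all small $\tau$.

Lemma 1 now gives $\operatorname{plimsup}\|\theta(s)-\theta'(s)\|\to0$ as $\tau\to0$. Applying Lemma 2 to two step sizes jointly shows that $\Theta^\tau(s)$ is Cauchy in $\mathcal H$. Its limit is a version of $\Theta(s)$, and point 3 follows. ∎

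## 5. Proof of Theorem 2

We work in the limit model until the last step. Let $\mathsf S=\{\Theta^*\ne0\}$ and define
$$K=\{p\in\mathcal H:p\in\partial|\Theta^*|\},\qquad\kappa(h)=\sup_{p\in K}\langle p,h\rangle=\mathbb E\big[\operatorname{sgn}(\Theta^*)h\,1_{\mathsf S}+|h|\,1_{\mathsf S^c}\big].$$
If $Z$ is independent of $\Theta^*$, then $\operatorname{dist}(Z,\lambda K)^2=M(\lambda)$. Applying this to $Z=Wg$ for unit vectors $g$ gives
$$\|W^*h\|\le\lambda\kappa(h)+\sqrt{M(\lambda)}\,\|h\| .$$
Assume (A1)–(A2) until further notice, and choose $\lambda$ with $M(\lambda)<\alpha$. Since $\|h\|\le\|\mathsf Xh\|+\alpha^{-1/2}\|W^*h\|$, there are $c_0,A_0>0$ such that
$$c_0\|h\|\le\kappa(h)+A_0\|\mathsf Xh\|\qquad\text{for all }h\in\mathcal H .\tag{11}$$

This inequality implies an error bound for the set $\mathcal Q=\{g\in\mathcal G:\mathsf X^*g\in K\}$ of dual certificates, by an argument of Robinson (1975).

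**Lemma 5.** *The set $\mathcal Q$ is non-empty, and every $g\in\mathcal G$ satisfies*
$$\operatorname{dist}(g,\mathcal Q)\le c_0^{-1}(\|g\|+A_0)\operatorname{dist}(\mathsf X^*g,K).$$

*Proof.* The set $\{k'-\mathsf X^*g':k'\in K,\ \|g'\|\le A_0\}$ is convex and weakly compact. Its support function is the right side of (11), so it contains the ball of radius $c_0$. In particular it contains $0$, and $\mathcal Q\neq\emptyset$.

Write $\mathsf X^*g=k+w$, with $k\in K$ and $\|w\|=\delta>0$. Choose $k',g'$ as above with $k'-\mathsf X^*g'=c_0w/\delta$. Then $(c_0g+\delta g')/(c_0+\delta)$ belongs to $\mathcal Q$, and its distance to $g$ is at most $\delta\|g-g'\|/c_0$. ∎

We first study the flow without noise.

**Proposition 1.** *Let $\sigma=0$. There is $\bar{\mathsf q}\in\mathcal Q$ such that $\|\mathsf q(s)-\bar{\mathsf q}\|\le Cs^{-\beta/4}$ for $s\ge1$. Moreover, there are times $s_k\to\infty$ such that*
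$$\mathbb P\big(\mathsf S\cap\{P(s_k)\ne\operatorname{sgn}\Theta^*\}\big)\to0 .\tag{12}$$

*Proof.* Let $D(s)=\mathbb E[|\Theta^*|-P(s)\Theta^*]=\|\Theta^*\|_1-\phi(s)$. This function is non-negative, and it is nonincreasing by (10). For any $g\in\mathcal Q$,
$$\tfrac12\tfrac d{ds}\|\mathsf q-g\|^2=\langle P-\mathsf X^*g,\Theta^*-\Theta\rangle=-D-\mathbb E\big[|\Theta|-(\mathsf X^*g)\Theta\big]\le-D .\tag{13}$$
So $\|\mathsf q-g\|$ is nonincreasing, $\mathsf q$ is bounded, and $sD(s)\le\int_0^\infty D\le C$.

Splitting $\mathsf S$ according to whether $|\Theta^*|>x$ gives
$$\operatorname{dist}(P,K)^2=\mathbb E\big[(1-P\operatorname{sgn}\Theta^*)^21_{\mathsf S}\big]\le2D/x+4\nu([-x,x]).$$
Take $x=s^{-1/2}$. Then (A2) and Lemma 5 give $\operatorname{dist}(\mathsf q(s),\mathcal Q)\le Cs^{-\beta/4}$. Since the distance to each point of $\mathcal Q$ is nonincreasing, $\|\mathsf q(s')-\mathsf q(s)\|\le2\operatorname{dist}(\mathsf q(s),\mathcal Q)$ for all $s'>s$. This proves the first claim.

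For almost every $s$,
$$\kappa(\Theta-\Theta^*)\le\|\Theta\|_1-\|\Theta^*\|_1\le\langle P,\Theta-\Theta^*\rangle=-\langle\mathsf q,\dot{\mathsf q}\rangle .$$
By (11) and (10), $\|\Theta-\Theta^*\|^2\le C\|\dot{\mathsf q}\|^2=C\phi'$. The function $\phi$ is concave, nondecreasing and bounded, so $\phi'\to0$. Thus $\Theta(s_k)\to\Theta^*$ along some times $s_k\to\infty$ at which (3) holds. On the event in (12) we have $|\Theta(s_k)-\Theta^*|\ge|\Theta^*|>0$, so its probability tends to $0$. ∎

**Lemma 6.** *Let $\sigma=0$. Then $\mathsf q(s)\ne\bar{\mathsf q}$ for every finite $s$.*

*Proof.* Let $E=\{0<|\Theta^*|\le x\}$, which has positive probability by (A2). Denote by primes the flow (3) and the iteration (6) for the signal $\Theta^*1_{E^c}$.

Put $G_k=\alpha^{-1/2}W\mathsf q'_k$. By the last claim of Lemma 2, there are deterministic numbers $R_{kj}$ such that
$$P'_k=G_k+J^*\mathsf q'_k=G_k+\sum_{j<k}R_{kj}\big(\Theta^*1_{E^c}-b_\tau(P'_j)\big).$$
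By induction, on $E$ the variable $P'_k$ is an odd function of $(G_j)_{j\le k}$. This Gaussian vector is centered and independent of $\Theta^*$. So $\langle P'_k,\operatorname{sgn}(\Theta^*)1_E\rangle=0$. Letting $\tau\to0$, the same holds for $P'(s)$.

Suppose that $\mathsf q(s)=\bar{\mathsf q}$. Then $P(s)=\operatorname{sgn}\Theta^*$ on $E$, and (9) gives
$$\mathbb P(E)=\langle P(s)-P'(s),\operatorname{sgn}(\Theta^*)1_E\rangle\le A^2s\,\|\Theta^*1_E\|\,\|1_E\|\le A^2sx\,\mathbb P(E).$$
This is false for $x$ small. ∎

The flow thus keeps moving forever. The next lemma will show that its late increments act on the spurious coordinates as Gaussian noise. Set
$$V=\rho^{-1/2}J\,1_{\mathsf S}\,W,\qquad\gamma=\sqrt{\rho/\alpha}<1 ,$$
where $1_{\mathsf S}$ acts by multiplication. By independence, $W^*1_{\mathsf S}W=\rho$, so $V$ is an isometry of $\mathcal G$. If $h$ vanishes outside $\mathsf S$, then
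$$\mathsf Xh=(1+\gamma V^*)Jh .\tag{14}$$

**Lemma 7.** *Let $(h_k)$ be bounded in $\mathcal H$, and put $e_k=\mathsf Xh_k$ and $g_k=\mathsf X^*e_k$. If $\|h_k1_{\mathsf S^c}\|_1\to0$ and $\|g_k1_{\mathsf S}\|_1\to0$, then*
$$\big\|(g_k-\alpha^{-1/2}We_k)\,1_{\mathsf S^c}\big\|_1\to0 .$$

*Proof.* By (4), $W^*$ sends a sequence that is bounded in $L^2$ and vanishes in $L^1$ to a sequence that vanishes in norm. Applying this to $h_k1_{\mathsf S^c}$ and to $g_k1_{\mathsf S}$ gives
$$e_k=(1+\gamma V^*)Jh_k+o(1),\qquad V^*e_k+\gamma e_k=\rho^{-1/2}W^*(g_k1_{\mathsf S})=o(1).$$
The second relation implies $(1+\gamma V^*)e_k=(1-\gamma^2)e_k+o(1)$. Combining it with the first and inverting $1+\gamma V^*$, we get
$$e_k=(1-\gamma^2)Jh_k+o(1).$$
Therefore $g_k-\alpha^{-1/2}We_k=J^*e_k=(1-\gamma^2)h_k+o(1)$, which vanishes in $L^1$ on $\mathsf S^c$. ∎

**Proposition 2 (spurious coordinates are unlearned).** *The variable $\bar P=\mathsf X^*\bar{\mathsf q}$ satisfies $|\bar P|<1$ almost surely on $\mathsf S^c$.*

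*Proof.* Let $N=\mathsf S^c\cap\{|\bar P|=1\}$. Take the times $s_k$ of Proposition 1. By Lemma 6, $\delta_k=\|\bar{\mathsf q}-\mathsf q(s_k)\|$ is positive, and it tends to $0$. Choose $s_k'>s_k$ with $\|\bar{\mathsf q}-\mathsf q(s_k')\|\le\delta_k/k$. Define
$$h_k=\frac1{\delta_k}\int_{s_k}^{s_k'}(\Theta^*-\Theta),\qquad e_k=\mathsf Xh_k=\frac{\mathsf q(s_k')-\mathsf q(s_k)}{\delta_k},\qquad g_k=\mathsf X^*e_k .$$
Then $\|e_k\|\to1$, and $g_k=(\bar P-P(s_k))/\delta_k+o(1)$ in $\mathcal H$.

**Step 1: sign constraints.** We have
$$\|g_k1_{\mathsf S}\|_1\to0,\qquad\mathbb E\big[(|g_k|-\bar Pg_k)1_N\big]\to0,\qquad\mathbb E\big[(|h_k|+\bar Ph_k)1_{\mathsf S^c}\big]\to0 .\tag{15}$$
The first limit follows from (12) and the Cauchy–Schwarz inequality. The second holds because $\bar P(\bar P-P(s_k))\ge0$ on $N$. For the third, integrate (13) with $g=\bar{\mathsf q}$:
$$0\le\mathbb E\big[(|h_k|+\bar Ph_k)1_{\mathsf S^c}\big]\le\frac1{\delta_k}\int_{s_k}^{s_k'}\mathbb E\big[|\Theta|-\bar P\Theta\big]\le\frac{\delta_k}2 .$$

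Since $\bar P\in K$, every $h\in\mathcal H$ satisfies
$$\kappa(-h)=-\langle\bar{\mathsf q},\mathsf Xh\rangle+\mathbb E\big[(|h|+\bar Ph)1_{\mathsf S^c}\big].\tag{16}$$
So $\kappa(-h_k)$ is bounded above. By (11), the sequence $(h_k)$ is bounded.

**Step 2: the weak limit is zero.** Along a subsequence, $h_k\rightharpoonup h$ and $g_k\rightharpoonup g=\mathsf X^*\mathsf Xh$. The three functionals in (15) are non-negative, convex and continuous, so they vanish at the weak limits. This gives:

- $g=0$ on $\mathsf S$;
- $h=0$ on $\mathsf S^c\setminus N$;
- $\bar Pg\ge0$ and $\bar Ph\le0$ on $N$.

Hence $\|\mathsf Xh\|^2=\mathbb E[hg]\le0$, so $\mathsf Xh=0$ and $g=0$. Then $\kappa(-h)=0$ by (16), and $h=0$ by (11).

**Step 3: conclusion.** By weak convergence, the terms of (15) that are linear in $g_k$ or $h_k$ tend to $0$. Therefore $\|g_k1_N\|_1\to0$ and $\|h_k1_{\mathsf S^c}\|_1\to0$. Lemma 7 applies and yields $\|(We_k)1_N\|_1\to0$.

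But $We_k$ is Gaussian with variance tending to $1$. So $\mathbb P(N)\le\mathbb P(|Z|\le x)$ for every $x>0$, and $\mathbb P(N)=0$. ∎

We now add the noise, and index the limit flow by $\sigma$.

**Proposition 3.** *For $s=s(\sigma)$ as in Theorem 2, as $\sigma\to0$,*
$$\pi_\sigma:=\mathbb P\big(\mathsf S^c\cap\{|P_\sigma(s)|=1\}\big)\to0,\qquad\phi_\sigma'(s-)\le\sigma^2(\alpha-\rho+o(1)).$$

*Proof.* By (9) and Proposition 1, for all $a\ge1$,
$$\|\mathsf q_\sigma(a)-\bar{\mathsf q}\|\le C(\sigma a+a^{-\beta/4}).\tag{17}$$
Thus $P_\sigma(s)\to\bar P$ in $\mathcal H$, and Proposition 2 gives $\pi_\sigma\to0$.

For the second claim we build a comparison point. Since $V^*\Xi=0$, the vectors $V^j\Xi$ are orthogonal. Let $w=\sum_{j\ge0}(-\gamma V)^j\Xi$, and write $w=\Xi-J\zeta$. Then $\zeta$ vanishes outside $\mathsf S$. By (14),
$$\Xi-\mathsf X\zeta=(1+\gamma V^*)w=(1-\gamma^2)w,$$
and this vector has squared norm $(1-\gamma^2)\alpha=\alpha-\rho$.

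Put $\Theta'=(\Theta^*+\sigma\zeta)\,1\{\sigma|\zeta|<|\Theta^*|\}$. Then $\bar P\in\partial|\Theta'|$. By dominated convergence, $\|\Theta'-\Theta^*-\sigma\zeta\|=o(\sigma)$. Hence
$$m:=\|\mathsf y-\mathsf X\Theta'\|=\sigma\big(\sqrt{\alpha-\rho}+o(1)\big).$$

Let $\Delta=\mathsf q_\sigma-\bar{\mathsf q}$ and $\psi=\langle\mathsf y,\Delta\rangle$, so that $\psi'=\phi_\sigma'$. We have
$$\tfrac12\tfrac d{ds}\|\Delta\|^2=\psi-\langle\Theta_\sigma,P_\sigma-\bar P\rangle\le\psi,\qquad\psi\le m\|\Delta\|+\langle\Theta',P_\sigma-\bar P\rangle\le m\|\Delta\| .$$
Put $a=\sigma^{-1/2}$ and $T=s-a$. By concavity and an integration by parts,
$$\frac{T^2}2\phi_\sigma'(s-)\le\int_a^s(t-a)\psi'(t)\,dt=T\psi(s)-\int_a^s\psi\le Tm\|\Delta(s)\|-\frac{\|\Delta(s)\|^2}2+\frac{\|\Delta(a)\|^2}2 .$$
Maximizing over $\|\Delta(s)\|$ gives $\phi_\sigma'(s-)\le m^2+\|\Delta(a)\|^2/T^2$. By (17), $\|\Delta(a)\|\le C\sigma^{\beta/8}$. Since $T\gg\sigma^{-1+\beta/8}$, the last term is $o(\sigma^2)$. ∎

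*Proof of Theorem 2.* **Point 1.** Let $F=\{i\notin S:|p_i(s)|\ge1-L^{-1/2}\}$. Theorem 1.1, applied to the closed sets $\{0\}\times\{|p|\ge1-\omega\}$ with $\omega\downarrow0$, gives $\operatorname{plimsup}|F|/d\le\pi_\sigma$. By (2), outside $S\cup F$ we have $|\theta_i(s)|\le e^{-\sqrt L}\le1/L$.

Let $\tilde\theta$ be the restriction of $\theta(s)$ to $S\cup F$. Put $h=\tilde\theta-\theta^{\rm or}$ and $r^{\rm or}=y-X\theta^{\rm or}$. Then
$$\|Xh\|^2=\|y-X\tilde\theta\|^2-\|r^{\rm or}\|^2+2\langle X^\top r^{\rm or},h\rangle .$$
We estimate the three terms.

- We have $\|r^{\rm or}\|^2\to\sigma^2(\alpha-\rho)$. By Theorem 1.2 and Proposition 3, the difference of the two squared residuals has plimsup at most $o(\sigma^2)$.
- The vector $X^\top r^{\rm or}$ vanishes on $S$. Given $S$, $\xi$ and the columns indexed by $S$, its other coordinates are i.i.d. centered Gaussians, with variance at most $\sigma^2$ w.h.p. By the Cauchy–Schwarz inequality and the law of large numbers for fourth moments, its restriction to $F$ has norm at most $(3\pi_\sigma)^{1/4}\sigma$ in plimsup.
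- For small $\sigma$, the vector $h$ has at most $\frac{\rho+\alpha}2d$ non-zero coordinates w.h.p. So Lemma 1 gives $\|Xh\|\ge c\|h\|$, with $c$ independent of $\sigma$.

Together these give $\operatorname{plimsup}\|h\|=o(\sigma)$, which proves point 1.

**Point 2.** We have $I(s)\setminus S\subset F$. If $i\in S\setminus I(s)$ and $d$ is large, then either $|\theta_i^*|\le\sqrt\sigma$ or $|\theta_i(s)-\theta_i^*|\ge\sqrt\sigma/2$. By point 1, the fraction of such indices is at most $\nu([-\sqrt\sigma,\sqrt\sigma])+O(\sigma)$ in plimsup.

**The converse.** Drop (A1)–(A2) and let $\alpha<\alpha_*$. Write $P(s)=J^*\mathsf q(s)+\mu Z$, where $\mu=\|\mathsf q(s)\|/\sqrt\alpha$ and $Z$ is independent of $\Theta^*$. By the definition of $M$,
$$\operatorname{dist}(\mu Z,K)\ge\max(\mu\sqrt{\alpha_*},\sqrt\rho).$$
Since $\|J^*\mathsf q(s)\|\le\mu\sqrt\alpha$, it follows that $\operatorname{dist}(P(s),K)\ge(1-\sqrt{\alpha/\alpha_*})\sqrt\rho$. Hence
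$$\mathbb P\big(\mathsf S\cap\{P(s)\operatorname{sgn}\Theta^*<1\}\big)\ge c_1:=\tfrac\rho4\big(1-\sqrt{\alpha/\alpha_*}\big)^2 .$$

Choose $x>0$ with $\nu([-x,x])\le c_1/2$. For small $\omega>0$, the open condition $|\Theta^*|>x$, $P(s)\operatorname{sgn}\Theta^*<1-\omega$ has probability greater than $c_1/4$. By Theorem 1.1, w.h.p. at least $c_1d/4$ coordinates satisfy it. By (1), each of them has error at least $x-\varepsilon^\omega$. So $\operatorname{Err}(\theta(s))\ge c_1x^2/4$. ∎

**Remark.** Spurious coordinates do become active, on every initial time interval. Suppose that $\Theta$ vanished on $\mathsf S^c$ during $[0,s]$. Then $\mathsf q$ would solve (3) for the restriction of $\mathsf X$ to $L^2(\mathsf S)$. The argument of Appendix B shows that the iterates (6) of this restricted problem lie in $JL^2(\mathsf S)\oplus\mathbb R\Xi$, and so does $\mathsf q(s)$. Then $P(s)=\alpha^{-1/2}W\mathsf q(s)$ on $\mathsf S^c$. As $\mathsf q(s)\ne0$, this contradicts $|P(s)|\le1$.

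## 6. Proof of Theorem 3

We first show that a nearly optimal estimator must be close to the oracle. We then show that a convex estimator cannot be.

**Point 1.** Let $X_S$ be the matrix of the columns indexed by $S$. Let $\mathcal A$ be the event that its smallest singular value is at least the constant of Lemma 1 for $\pi=(\rho+\alpha)/2$. This event holds w.h.p.

On $\mathcal A$, let $b=\theta^{\rm or}-\theta^*$, and let $a$ be the projection of $\hat\theta-\theta^{\rm or}$ onto the centered ball of radius $\sigma(1+\sqrt{\mathcal E})$. Set $a=b=0$ outside $\mathcal A$. W.h.p. $-b$ lies in this ball, and then $\|a+b\|\le\|\hat\theta-\theta^*\|$. The bound $\|b\|\le C\sigma\|\xi\|$ provides uniform integrability. Therefore
$$\limsup_d\mathbb E\|a+b\|^2\le\operatorname{Err}(\hat\theta),\qquad\mathbb E\|b\|^2\to\sigma^2\mathcal E .$$

Let $\ell$ be the logarithmic derivative of the density of $\nu$. Given $(X,y,S)$, the density of $\theta^*_S$ is proportional to the prior density times a Gaussian density with mean $\theta^{\rm or}_S$ and covariance $\sigma^2(X_S^\top X_S)^{-1}$. Its gradient integrates to zero. On $\mathcal A$, this gives
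$$\mathbb E[b_S\mid X,y,S]=-\sigma^2(X_S^\top X_S)^{-1}\,\mathbb E[\ell(\theta_S^*)\mid X,y,S].$$
The vector $a$ is a function of $(X,y,S)$, and $\int\ell^2d\nu<\infty$. So $|\mathbb E\langle a,b\rangle|\le C\sigma^3$. Expanding the square, we obtain
$$\operatorname{Err}(\hat\theta)\ge\sigma^2\mathcal E+\limsup_d\mathbb E\|a\|^2-C\sigma^3 .\tag{18}$$

**Point 2.** We couple two problems with the same design, so that the noise of each is correlated with the signal of the other.

Let $f$ be nondecreasing with $f(Z)\sim\Theta^*$. It is not constant, so $\mathbb E[Zf(Z)]>0$. Let $\Gamma,\Gamma'\in\mathbb R^d$ and $\zeta,\zeta'\in\mathbb R^n$ be standard Gaussian vectors, independent of each other and of $X$. With $\omega=1/\max(A,\|X\|_{\rm op})$ and $\Sigma=(I_n-\omega^2XX^\top)^{1/2}$, set
$$\theta^*=f(\Gamma),\qquad\xi=\omega X\Gamma'+\Sigma\zeta,\qquad\theta^{*\prime}=f(\Gamma'),\qquad\xi'=\omega X\Gamma+\Sigma\zeta' .$$
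Both $(X,\theta^*,\xi)$ and $(X,\theta^{*\prime},\xi')$ have the law of Section 2.1.

Let $\Pi$ be the projection onto the orthogonal complement of the range of $X_S$, and let $H=X^\top\Pi X$. Put $g^{\rm or}=X^\top(y-X\theta^{\rm or})=\sigma X^\top\Pi\xi$. Since $\Pi X\theta^*=0$ and $\zeta$ is independent of $(X,\Gamma,\Gamma')$,
$$\langle g^{\rm or},\theta^{*\prime}-\theta^*\rangle=\sigma\omega\,\langle\Gamma',Hf(\Gamma')\rangle+o(1).$$
The matrix $H$ is independent of $\Gamma'$, its norm is bounded w.h.p., and $\frac1d\operatorname{tr}H\to(1-\rho)(1-\rho/\alpha)$. The off-diagonal part of the bilinear form has conditional mean $0$ and variance $O(1/d)$. The diagonal part obeys the law of large numbers. So, in probability,
$$\langle g^{\rm or},\theta^{*\prime}-\theta^*\rangle\to c_2\sigma,\qquad c_2=A^{-1}(1-\rho)(1-\rho/\alpha)\,\mathbb E[Zf(Z)]>0 .$$

Let $\hat\theta,\hat\theta'$ be the values of a convex estimator on the two problems, and let $\eta\le1$. Suppose that each of them is within $\eta\sigma$ of its oracle. The vector $g=X^\top(y-X\hat\theta)$ is a subgradient of $\lambda\mathcal R$ at $\hat\theta$. Outside an event of vanishing probability, we have
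$$\|g-g^{\rm or}\|\le A^2\eta\sigma,\qquad\|g\|+\|\hat\theta-\theta^*\|+\|\hat\theta'-\theta^{*\prime}\|\le C\sigma,$$
and hence
$$\lambda\big(\mathcal R(\hat\theta')-\mathcal R(\hat\theta)\big)\ge\langle g,\hat\theta'-\hat\theta\rangle\ge\sigma\big(c_2/2-C\eta-C\sigma\big).$$
For $\eta$ and $\sigma$ small, this gives $\mathcal R(\hat\theta')>\mathcal R(\hat\theta)$. Exchanging the two problems gives the opposite strict inequality, a contradiction.

Thus the two events $\|\hat\theta-\theta^{\rm or}\|\le\eta\sigma$ and $\|\hat\theta'-\theta^{{\rm or}\,\prime}\|\le\eta\sigma$ occur together with vanishing probability. They have the same probability, which is therefore at most $\frac12+o(1)$. So $\liminf_d\mathbb E\|a\|^2\ge\eta^2\sigma^2/2$, and (18) proves point 2 with $c=\eta^2/4$. ∎

## 7. Conclusion

In high-dimensional sparse regression with low noise, incremental learning achieves what convex regularization cannot. The early-stopped DLN unlearns its false discoveries and attains the Bayes error, at every sampling ratio above the threshold for $\ell^1$ recovery.

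Several questions remain open. Theorem 2 takes $d\to\infty$ before $\sigma\to0$ and gives no rate, because Proposition 2 relies on compactness. We expect the lower bound in (A2) to be unnecessary; removing it amounts to proving Lemma 6 for all priors. Finally, we do not know whether the same advantage holds for correlated designs, or for matrix factorization over nuclear norm regularization.

## Appendix A. Proof of Lemma 1

Fix $h$ with $\|h\|=1$. Then $n\|Xh\|^2\sim\chi_n^2$, and a Chernoff bound gives $\mathbb P(\|Xh\|\le2c)\le(2\sqrt e\,c)^n$.

Let $A>1+\alpha^{-1/2}$. The unit vectors with at most $\pi d$ non-zero coordinates admit a $(c/A)$-net of size at most $2^d(3A/c)^{\pi d}$. Since $\pi<\alpha$, the product $2^d(3A/c)^{\pi d}(2\sqrt e\,c)^n$ tends to $0$ for $c$ small. So w.h.p. $\|Xh\|>2c$ on the net and $\|X\|_{\rm op}\le A$. The claim follows. ∎

## Appendix B. Proof of Lemma 2

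At a given stage of the program, let $U$ and $Q$ be the spans of the previous arguments of $\mathsf X$ and of $\mathsf X^*$. We use the same letters in finite dimension, and write $\Pi_U,\Pi_Q$ for the orthogonal projections.

**The limit model.** We claim that at every stage:

- (a) the elements of $\mathcal H$ are measurable with respect to $(\Theta^*,WQ)$;
- (b) the elements of $\mathcal G$ lie in $JU\oplus\mathbb R\Xi$.

Only the multiplications need to be checked. Let $u$ satisfy (a). For $g\perp Q$, the variable $Wg$ is centered and independent of $u$. So $W^*u\in Q$, and $\mathsf Xu$ satisfies (b) once $u$ is added to $U$. Let $q$ satisfy (b). Then $J^*q\in U$, so $\mathsf X^*q$ satisfies (a) once $q$ is added to $Q$.

If moreover $u\perp U$ and $q\perp Q$, the same facts give
$$\mathsf Xu=\Pi_Q\mathsf Xu+Ju,\qquad\mathsf X^*q=\Pi_U\mathsf X^*q+\alpha^{-1/2}Wq .\tag{19}$$
Here $Ju$ is orthogonal to all earlier elements of $\mathcal G$, and $Wq$ is independent of all earlier elements of $\mathcal H$.

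**Convergence.** We argue by induction. The initial stage is the law of large numbers, and again only the multiplications need an argument.

Suppose that in the limit model the new argument is a linear combination of previous arguments. By the induction hypothesis, the same relation holds up to $o(1)$ in finite dimension. Since $\|X\|_{\rm op}$ is bounded, we may replace the multiplication by a linear combination of earlier products. We may therefore assume that the arguments are linearly independent in the limit. The coefficients of the projections onto $U$ and $Q$ then converge, so it suffices to treat new arguments $u\perp U$ and $q\perp Q$.

Given the earlier vectors, $X$ is a Gaussian matrix conditioned on $X\Pi_U$ and $\Pi_QX$. Its remaining block is distributed as $\Pi_Q^\perp\tilde X\Pi_U^\perp$, with $\tilde X$ an independent copy of $X$. Since $U$ and $Q$ have bounded dimension, we have in conditional law
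$$Xu=\Pi_QXu+\tilde Xu+o(1),\qquad X^\top q=\Pi_UX^\top q+\tilde X^\top q+o(1).$$
The two projections are determined by inner products of earlier vectors, which converge. The vector $\tilde Xu$ has norm $\|u\|+o(1)$ and is asymptotically orthogonal to all earlier vectors. The vector $\tilde X^\top q$ has i.i.d. $\mathcal N(0,\frac dn\|q\|^2)$ coordinates. This matches (19), and the law of large numbers completes the induction. ∎
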